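\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\class}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\NP}{\class{NP}}
\newcommand{\PH}{\class{PH}}
\newcommand{\PSPACE}{\class{PSPACE}}
\newcommand{\NEXPTIME}{\class{NEXPTIME}}
\newcommand{\SPACE}{\class{SPACE}}
\newcommand{\TIME}{\class{TIME}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pat}{\mathcal{P}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Split}{split}

\title{Treewidth and the Second Player:\\ Classifying the Structural Fragments of EPR}
\author{Claude}
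\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chew, Janota, Ol\v{s}\'ak and Suda recently found a PSPACE-complete fragment of EPR (Effectively Propositional logic), called QEALM, that restricts only the argument tuples of a clause. We classify all equality-free fragments of this structural kind whose membership problem is in NP. Such a fragment is in PSPACE if its \emph{width}, a measure based on the treewidth of the grounding, is polynomially bounded. It is in the polynomial hierarchy if a second measure, its \emph{spread}, is polynomially bounded. Both conditions are also necessary, assuming fixed-polynomial lower bounds for space and for bounded alternation respectively.

We then consider fragments generated by clauses without constants, repeated arguments or permuted variables, and show that QEALM is a normal form for them. Unless all of NP fits in one fixed polynomial space bound, such a fragment is in PSPACE exactly when it becomes QEALM by splitting clauses, grounding boundedly many variables and rearranging arguments. If variables may also be replaced by tuples, then unconditionally the fragment is QEALM up to rearrangement or is NEXPTIME-complete.
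\end{abstract}

\section{Introduction}

Satisfiability in the Bernays-Sch\"onfinkel fragment, or EPR, is \NEXPTIME-complete~\cite{Lewis}. One way to lower this complexity is to restrict the propositional form of clauses, as in the Horn and Krom fragments~\cite{Plaisted}. Chew, Janota, Ol\v{s}\'ak and Suda~\cite{CJOS} took another. They asked which fragment of first-order logic corresponds to Quantified Boolean Formulas (QBF), and answered with QEALM, in which atoms that share a variable must agree on all arguments up to it. QEALM is \PSPACE-complete, is decided by a two-player game, and has subfragments complete for levels of the polynomial hierarchy \PH.

The QEALM condition ignores signs and predicate names, and it survives instantiation by constants. We call fragments with these closure properties \emph{structural}. It is natural to ask whether QEALM is one of many unrelated structural fragments in \PSPACE, or whether its game is the only mechanism available.

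In this paper we answer this question. We work without equality, and consider every structural fragment whose membership problem is in \NP. To each problem we attach a graph, in general exponentially large, that records how its ground atoms communicate through shared variables. The \emph{width} of the problem combines the treewidth of this graph with a term that accounts for long clauses. The \emph{spread} uses the size of its largest low-degree subtree instead. We prove the following.

\begin{enumerate}
\item A fragment of polynomial width is in \PSPACE, and a fragment of polynomial spread is in \PH. A single game gives both bounds.
\item The converses hold under two hypotheses (H1) and (H2), stated in Section~\ref{sec:hyp}. The first says that no fixed polynomial space bound suffices for all of \NP, even on infinitely many input lengths. The second is an analogue for bounded alternation.
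\item Suppose the fragment is generated by \emph{patterns}, which have no constants, no repeated arguments and no permuted variables. Then width is governed by two integers computable in polynomial time. If they are bounded, a syntactic transformation takes the fragment into QEALM. If not, the fragment is outside \PSPACE, unless $\NP\subseteq\SPACE(n^c)$ for some $c$.
\item If the patterns are also closed under replacing variables by tuples, no hypothesis is needed. The fragment is QEALM up to the order of arguments, or it is \NEXPTIME-complete.
\end{enumerate}

There are two main difficulties. First, large treewidth yields a large grid minor, but in a graph that a reduction has no time to inspect. We therefore let the \emph{model} guess the grid, and verify the guess using only the permitted argument tuples. Second, a long clause can carry information between atoms that share no variable. We measure this by minimum cuts within the clause. Small cuts let us split the clause, and large cuts give disjoint paths along which to compute.

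\subsection{Related Work}

Our starting point is~\cite{CJOS}, which proves \PSPACE- and \PH-completeness results for QEALM. It also introduces QEALM re-arrangeable problems and leaves the complexity of detecting them open. Theorem~\ref{thm:tupling} gives a polynomial-time test for patterns.

The closest classification that we know is at the level of \class{P} and \NP. Grohe, Schwentick and Segoufin~\cite{GSS} and Grohe~\cite{Grohe} showed, under a hypothesis from parameterised complexity, that treewidth determines which structural restrictions of bounded-arity constraint satisfaction are tractable. We borrow the use of grid minors from them, and embeddings with congestion from Marx~\cite{Marx}. In those works the graph is given explicitly. Bliem et al.~\cite{BMMW} give sufficient conditions for the grounding of an answer set program to have small treewidth.

For Dependency QBF (DQBF), Scholl et al.~\cite{SJWG} identify a subclass in \PSPACE\ by its dependency sets, and Fung and Tan~\cite{FT} classify by the number of existential variables. Hannula et al.~\cite{HKLV} combine restrictions on terms with Horn and Krom restrictions in second-order Boolean logic. These results concern particular families of fragments, whereas ours range over all structural ones.

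Several of our tools are adapted from elsewhere. The game combines the cops-and-robber game~\cite{ST} with recursive conditioning~\cite{Darwiche}. Splitting a clause with a fresh predicate is standard in model finding~\cite{CS} and appears for DQBF as fork extension~\cite{Rabe}. The verification of the grid is a proof labelling scheme in the sense of Korman, Kutten and Peleg~\cite{KKP}. Lemma~\ref{lem:drift} uses the idea of averaging a path over symmetries, as in Babai and Szegedy~\cite{BS}.

\subsection{Organisation}

Section~\ref{sec:def} defines structural fragments (Definition~\ref{def:struct}) and our measures (Definition~\ref{def:width}). Section~\ref{sec:class} gives the game (Lemma~\ref{lem:game}) and the simulation of machines (Lemma~\ref{lem:sim}), and derives the classifications for \PSPACE\ (Theorem~\ref{thm:pspace}) and \PH\ (Theorem~\ref{thm:ph}). Section~\ref{sec:nf} treats patterns, with the normal form (Theorem~\ref{thm:nf}) and the unconditional dichotomy (Theorem~\ref{thm:tupling}).

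\section{Preliminaries}

A \emph{problem} $\phi$ is a finite set of non-empty clauses, without equality, whose terms are variables and constants. Variables are universally quantified. Its length $|\phi|\ge2$ bounds all arities and the numbers of atoms, variables and constants. A \emph{domain} for $\phi$ is a finite non-empty set $D$ of constants that includes those of $\phi$, and we write $d=|D|$. By Herbrand's theorem, for any such $D$, the problem is satisfiable if and only if its ground instances over $D$ are. By default $D$ is the set of constants of $\phi$, or a single constant if $\phi$ has none. To \emph{ground} $k$ variables of a clause is to replace the clause by the corresponding $d^k$ instances.

A problem is \emph{QEALM}~\cite{CJOS} if, whenever a variable occurs in two atoms of a clause, it first occurs at the same position $i$ in both, and the two atoms have the same first $i$ arguments. It is \emph{QEALM re-arrangeable} if it becomes QEALM when the argument positions of each predicate are suitably permuted. Satisfiability of QEALM problems is in \PSPACE~\cite{CJOS}.

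\subsection{Graphs and Cuts}

Only the empty graph is \emph{$(0,b)$-separable}. A graph is \emph{$(r+1,b)$-separable} if each component $K$ has a set $S$ of at most $b$ vertices such that $K-S$ is $(r,b)$-separable. An $(r,b)$-separable graph $G$ has treewidth $\tw(G)<rb$. We use three known results.

\begin{enumerate}[label=(G\arabic*)]
\item If $\tw(G)<b$ and $W$ is a set of vertices, there is a set $S$ of at most $b$ vertices such that each component of $G-S$ contains at most half of $W$~\cite{RS}. Hence, if $G$ has $N$ vertices, it is $(\lfloor\log_2N\rfloor+1,b)$-separable.
\item There is an integer $\gamma\geq1$ such that, for all $T\ge2$, every graph of treewidth at least $T^\gamma$ has the $T\times T$ grid as a minor~\cite{CC}.
\item Let $f$ be a symmetric submodular function on the subsets of a finite set $V$. There is a tree on $V$, computable in polynomial time from an oracle for $f$, with the following property. For each edge $AB$, the part containing $A$ after the edge is deleted minimises $f$ among the sets that contain $A$ but not $B$~\cite{GH,GR}. This is a \emph{Gomory--Hu tree}.
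\end{enumerate}

\subsection{Complexity Hypotheses}\label{sec:hyp}

If $\PSPACE=\NEXPTIME$ then all of EPR is in \PSPACE, so a classification has to assume something. A language is in io-$\mathcal C$ if it agrees with some language in $\mathcal C$ on infinitely many input lengths. We use the following hypotheses.

\begin{enumerate}[label=(H\arabic*)]
\item For every $c$, some language in \NP\ is not in io-$\SPACE(n^c)$.
\item For every $c$, some language accepted nondeterministically in simultaneous polynomial time and linear space is not in io-$\Sigma_c\TIME(n^c)$.
\end{enumerate}

These are quantitative strengthenings of $\PSPACE\ne\NEXPTIME$ and $\PH\ne\PSPACE$. We need them in this form because the width or spread of a fragment may be barely superpolynomial, and only at sparse lengths.

\section{Structural Fragments and their Width}\label{sec:def}

\begin{definition}[Structural Fragment]\label{def:struct}
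A problem $\psi$ is \emph{modelled on} $\phi$, written $\psi\preceq\phi$, if there is an arity-preserving map $\rho$ from the predicates of $\psi$ to those of $\phi$ with the following property. For each clause of $\psi$ there are a clause $C$ of $\phi$ and a substitution $\sigma$ such that $\rho$ takes every atom of that clause to an atom of $C\sigma$. Here $\sigma$ replaces some variables by arbitrary constants and renames the rest injectively.

A set $\F$ of problems is a \emph{structural fragment} if $\psi\preceq\phi\in\F$ implies $\psi\in\F$. We write $\Sat(\F)$ for the set of its satisfiable members.
\end{definition}

So one may copy predicates, change signs, drop literals and instantiate, but one may not combine argument tuples in a new way. The relation $\preceq$ is transitive, so any class of problems \emph{generates} a structural fragment, consisting of the problems modelled on its members. QEALM, the QEALM re-arrangeable problems and the problems of arity at most $k$ are structural. Horn and Krom are not.

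\begin{definition}[Link Graph]
A \emph{link} $AB$ is an unordered pair of distinct atoms of a specified clause. Its \emph{shared variables} are $Z_{AB}=\var(A)\cap\var(B)$. A \emph{hub} is a link together with an assignment $\alpha\colon Z_{AB}\to D$.

The vertices of the \emph{link graph} $G_D(\phi)$ are the hubs and the ground instances of the atoms of $\phi$. The hub $(AB,\alpha)$ is adjacent to $A\theta$ and $B\theta$ for all ground substitutions $\theta$ that extend $\alpha$. For the default domain we write $G(\phi)$.
\end{definition}

Vertices have names of polynomial length, and adjacency is decidable in polynomial time. A ground atom has at most $|\phi|^2$ neighbours, while a hub may have exponentially many.

\begin{definition}[Excess]
For a set $U$ of atoms of a clause, let $\partial U$ be the set of variables that occur both in $U$ and in an atom of the clause outside $U$. The \emph{excess} of a link $AB$ is the minimum of $|\partial U\setminus Z_{AB}|$ over all $U$ that contain $A$ but not $B$. The excess $e(\phi)$ is the largest excess of a link, or $0$ if there is no link.
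\end{definition}

Note that $Z_{AB}\subseteq\partial U$ for all these $U$. The excess is thus given by minimum cuts in a hypergraph, and is computable in polynomial time.

\begin{definition}[Width and Spread]\label{def:width}
Let $\tau(\phi)$ be the largest number of vertices in a subgraph of $G(\phi)$ that is a tree of maximum degree at most $|\phi|$. The \emph{width} and the \emph{spread} of $\phi$ are, respectively,
\[
\max\{\tw(G(\phi)),\ d^{e(\phi)}\}\qquad\text{and}\qquad\max\{\tau(\phi),\ d^{e(\phi)}\}.
\]
A fragment has \emph{polynomial width} (\emph{spread}) if this quantity is bounded by a polynomial in $|\phi|$ on its members.
\end{definition}

\begin{example}\label{ex:fork}
Let $\vec x$ and $\vec y$ be disjoint tuples of $k\geq1$ distinct variables, and let
\[
\chi_k=\big(p(\vec x,\vec y)\vee p_1(\vec x)\big)\wedge\big(p(\vec x,\vec y)\vee p_2(\vec y)\big).
\]
Each link has $d^k$ hubs, and the ground $p$-atoms subdivide a complete bipartite graph between the two sets of hubs. So $G_D(\chi_k)$ is connected and has treewidth at least $d^k$.

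Now take the single clause $p(\vec x)\vee q(\vec y)\vee\bigvee_{i\le k}r_i(x_i,y_i)$. It has only $O(k^2d)$ hubs, so its treewidth is small. However, its excess is $k$. We will see in Lemma~\ref{lem:excess} that it can imitate $\chi_{\lfloor k/2\rfloor}$.
\end{example}

\begin{example}[QEALM]\label{ex:qealm}
Let $AB$ be a link of a QEALM problem $\phi$. Its \emph{length} $m$ is the last position at which a shared variable first occurs, or $0$ if there is none. A hub of this link amounts to a word in $D^m$ with which the arguments of all its neighbours begin. Delete the hubs in order of increasing length. When only lengths at least $m$ remain, all hubs of a component begin with the same $m$ letters, so at most $|\phi|^2$ of them have length $m$. If there are $k$ different lengths, then $G_D(\phi)$ is $(k+1,|\phi|^2)$-separable. Its treewidth is therefore $O(|\phi|^3)$, independently of $D$.

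The excess of $AB$ is $0$. If $\var(A)\subseteq\var(B)$, take $U=\{A\}$. Otherwise let $x$ be the first variable of $A$ that is not in $B$, and let $U$ be the set of atoms containing $x$. By the QEALM condition every variable of $\partial U$ occurs before $x$ in $A$, and so lies in $Z_{AB}$. Thus QEALM has polynomial width.
\end{example}

\section{The Classification}\label{sec:class}

\subsection{A Game for Problems of Small Width}

We first express satisfiability by conditions that are local in the link graph. For each clause, the function $U\mapsto|\partial U|$ is a hypergraph cut function, so it is symmetric and submodular. Fix a Gomory--Hu tree on the atoms of the clause by (G3). For a tree edge $AB$, let $U$ be either of its two sides, and put
\[
X_{AB}=\partial U,\qquad Y_{AB}=X_{AB}\setminus Z_{AB}.
\]
Then $|Y_{AB}|\le e(\phi)$. An \emph{orientation} chooses an end $o_{AB}(\xi)\in\{A,B\}$ for every tree edge $AB$ of every clause and every assignment $\xi\colon X_{AB}\to D$. We say that $AB$ \emph{points to} $o_{AB}(\theta|_{X_{AB}})$ \emph{under} a ground substitution $\theta$.

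\begin{lemma}[Local Form]\label{lem:local}
A Herbrand interpretation satisfies $\phi$ if and only if there is an orientation such that the following holds for every clause $C$, atom $A$ of $C$ and ground substitution $\theta$.
\begin{itemize}
\item[$(*)$] If all tree edges at $A$ point to $A$ under $\theta$, then some literal of $C$ with atom $A$ is true under $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
An oriented tree has a sink, so $(*)$ gives a true literal in every $C\theta$.

Conversely, take a model. Root the tree of $C$, and let $C_B$ consist of the literals whose atoms lie in the subtree at $B$. If $B$ is a child of $A$, set $o_{AB}(\xi)=B$ when $C_B$ is true under all extensions of $\xi$, and $o_{AB}(\xi)=A$ otherwise.

Suppose that all edges at $A$ point to $A$ under $\theta$. For each child $B$ we can falsify $C_B$ by changing $\theta$ on $\var(C_B)\setminus X_{AB}$. These variables occur only in the subtree at $B$, so we can make the changes for all children at once. The resulting $\theta'$ agrees with $\theta$ on $\var(A)$ and on every variable that occurs outside the subtree at $A$. Now $C_A\theta'$ is true, either because $C_A=C$ or because the edge above $A$ points to $A$. Its true literal must have atom $A$, and is then also true under $\theta$.
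\end{proof}

We store this information as \emph{labels} on $G(\phi)$. If $AB$ is a tree edge, the label of the hub $(AB,\alpha)$ is the table of the values $o_{AB}(\alpha\cup\beta)$ for $\beta\colon Y_{AB}\to D$. This has at most $d^{e(\phi)}$ entries. Other hubs have empty labels. The label of a ground atom is a truth value together with a copy of the table of each adjacent hub.

A labelling of a set of vertices is \emph{correct} if the copies are accurate along all edges within the set, and the label of each ground atom $a$ in the set satisfies all cases of $(*)$ with $A\theta=a$. These cases can be read from the label of $a$ alone, and checking them is a \class{coNP} task. By Lemma~\ref{lem:local}, $\phi$ is satisfiable if and only if the whole graph has a correct labelling.

Algorithm~\ref{alg:game} evaluates a game on the link graph. In each round the existential player labels at most $b$ further vertices. The universal player then chooses one of the regions into which these cut the current region.

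\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textup{\texttt{Win}}$(r,\Lambda,v)$}{
  \tcp{$\Lambda$ is a partial labelling and $v$ is an unlabelled vertex}
  \lIf{$r=0$}{\Return false}
  \For{each correct extension $\Lambda'$ of $\Lambda$ to at most $b$ further vertices}{
    \If{\textup{\texttt{Win}}$(r-1,\Lambda',v')$ for all $v'\notin\operatorname{dom}\Lambda'$ connected to $v$ in $G(\phi)-\operatorname{dom}\Lambda$}{\Return true\;}
  }
  \Return false\;
}
Answer SAT if \texttt{Win}$(r,\emptyset,v)$ holds for all vertices $v$, and UNSAT otherwise.\;
\caption{The game with $r$ rounds and budget $b$\label{alg:game}}
\end{algorithm}

\begin{lemma}[Correctness and Cost]\label{lem:game}
If $G(\phi)$ is $(r,b)$-separable, then Algorithm~\ref{alg:game} decides whether $\phi$ is satisfiable, in space polynomial in $|\phi|+r+b+d^{e(\phi)}$. If moreover every path of $G(\phi)$ has at most $b$ vertices, it can be run as a $\Pi_{2r+1}$ computation in time polynomial in the same quantity.
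\end{lemma}

\begin{proof}
If $\phi$ is satisfiable, fix a correct labelling of the whole graph. The existential player reveals it on the sets given by separability. After at most $r$ rounds there is no $v'$ left to choose, so the answer is SAT.

For the converse, let $K$ be the component of $v$ in $G(\phi)-\operatorname{dom}\Lambda$. We show by induction on $r$ that if \texttt{Win}$(r,\Lambda,v)$ holds, then $\Lambda$ extends correctly to $K$. For $r=0$ there is nothing to prove. Otherwise take a successful $\Lambda'$. Each component of $K-\operatorname{dom}\Lambda'$ is a component of $G(\phi)-\operatorname{dom}\Lambda'$, so $\Lambda'$ extends correctly to it. No edges join these components, so the extensions can be combined. Thus the answer SAT implies that every component of $G(\phi)$ has a correct labelling.

The recursion has depth $r$ and stores at most $rb$ labelled vertices. Connectivity is tested in polynomial space by Savitch's algorithm. If paths have at most $b$ vertices, the universal player can instead supply a path from $v$ to $v'$, or a violation of correctness, as part of his move. There is one initial universal move, followed by two moves in each round.
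\end{proof}

For \PH\ we need a constant number of rounds. The only obstruction is a large tree of low degree.

\begin{lemma}\label{lem:trees}
Let $q,r,t$ be positive integers with $q^r>t$. If every subtree of $G$ of maximum degree at most $2qr$ has at most $t$ vertices, then $G$ is $(r,qt)$-separable.
\end{lemma}

\begin{proof}
We show for $j\le r$ that a subgraph which is not $(j,qt)$-separable contains a tree with at least $q^j$ vertices and maximum degree at most $2qj$. The case $j=r$ proves the lemma.

\noindent\textbf{Base Case:} The subgraph is non-empty, and we take one vertex.

\noindent\textbf{Inductive Step:} If the subgraph is not $(j+1,qt)$-separable, it has a component $K$ that cannot be made $(j,qt)$-separable by deleting at most $qt$ vertices. Each tree given by the induction hypothesis has at most $t$ vertices. We can therefore remove $q$ disjoint such trees from $K$, one after another. Join them by $q-1$ paths in $K$. The union is connected, has at least $q^{j+1}$ vertices, and has maximum degree at most $2qj+2(q-1)$. Take a spanning tree of it.
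\end{proof}

\subsection{Computing on the Link Graph}

We now show that the argument tuples of $\phi$ suffice to express \emph{any} local condition on its link graph. In this subsection labels are arbitrary bit strings of a fixed length. A \emph{vertex test} is a circuit that reads the name and label of a vertex. An \emph{edge test} reads the names and labels of a ground atom and an adjacent hub.

\begin{lemma}[Local Tests]\label{lem:tests}
Given $\phi$, a domain $D$, a vertex test and an edge test, one can compute in polynomial time a problem $\psi\preceq\phi$ with constants in $D$ that is satisfiable if and only if some labelling of $G_D(\phi)$ passes the tests at all vertices and edges.
\end{lemma}

\begin{proof}
A \emph{copy} of a predicate $p$ is a fresh predicate that $\rho$ sends to $p$. We use four kinds.

\noindent\textbf{Atom labels.} Take a copy of each predicate for each bit of a label.

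\noindent\textbf{Hub labels.} For each link with atoms $p(\vec t)$ and $p'(\vec t\,')$, and each bit, take a copy $h$ of $p$ and a copy $h'$ of $p'$. Add the two clauses of $h(\vec t)\leftrightarrow h'(\vec t\,')$. The unshared variables vary independently. So these clauses say exactly that both sides are one and the same function of the shared variables, that is, a bit for each hub of the link.

\noindent\textbf{Names.} For each position $i$ of $p$ and each $c\in D$, take a copy $n_{p,i,c}$ meaning that argument $i$ is $c$. For each atom $p(\vec t)$ of $\phi$ we fix its values by unit clauses. If $t_i$ is a constant, one unit clause on $\vec t$ suffices. If $t_i$ is a variable, we use one for each of its $d$ values.

\noindent\textbf{Gates.} For each $p$ there is a circuit of polynomial size that reads the above copies of $p$ at a ground atom and does the following. It finds the atoms of $\phi$ of which the ground atom is an instance, and hence the names and labels of the adjacent hubs. It then runs the tests on the ground atom, on these hubs and on the edges to them. Take a copy of $p$ for each gate. For each atom $p(\vec t)$ of $\phi$, add the Tseitin clauses of the circuit and assert its output, with all literals on the tuple $\vec t$.

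All these clauses are modelled on $\phi$. Every hub has a neighbour, so every test is run, and a model yields a labelling that passes. Conversely, such a labelling yields a model by evaluating the gates.
\end{proof}

\begin{definition}[Embedding]
Let $s,T\ge2$. An \emph{embedding} of the $s\times T$ grid into a graph maps each cell to a vertex. It maps each grid edge to a path between the images of its ends, possibly consisting of one vertex. It has \emph{congestion} $q$ if each vertex lies on the paths of at most $q$ grid edges. Its \emph{anchor} is the image of the cell $(1,1)$.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $2\le s\le T$.
\begin{enumerate}[label=(\alph*),nosep]
\item If the component of $v$ has treewidth at least $T^\gamma$, then the $s\times T$ grid has an embedding with anchor $v$ and congestion $6$.
\item The $s\times T$ grid embeds with congestion $(2\Delta+1)s$ into every tree with at least $T$ vertices and maximum degree at most $\Delta$.
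\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a grid minor by (G2). Map each cell into its branch set, and route each grid edge within the two branch sets of its ends. This has congestion $4$. Then move the cell $(1,1)$ to $v$ and reroute its two edges arbitrarily.

(b) Let $v_1,\dots,v_T$ be the first vertices visited by a depth-first search. The paths from $v_j$ to $v_{j+1}$ together use each tree edge at most twice, so each vertex lies on at most $2\Delta$ of them. Map all $s$ cells of row $j$ to $v_j$.
\end{proof}

In the next lemma the reduction is given the anchor, but nothing else about the embedding.

\begin{lemma}[Simulation]\label{lem:sim}
Fix a nondeterministic one-tape machine $M$. Suppose we are given $\phi$, a domain $D$, a vertex $v$ of $G_D(\phi)$, a non-empty word $x$, numbers $s,T>|x|$ in binary and $q$ in unary. One can compute $\psi\preceq\phi$ with constants in $D$ such that:
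\begin{enumerate}[label=(\alph*),nosep]
\item if $\psi$ is satisfiable, then $M$ accepts $x$;
\item if $M$ accepts $x$ in fewer than $T$ steps on at most $s$ tape cells, and the $s\times T$ grid embeds into $G_D(\phi)$ with anchor $v$ and congestion $q$, then $\psi$ is satisfiable.
\end{enumerate}
The running time is a polynomial whose degree does not depend on $M$.
\end{lemma}

\begin{proof}
We use the usual tableau. Accepting runs within the bounds $s$ and $T$ correspond to tilings of the grid. The finite set of tiles and the horizontal and vertical matching relations depend only on $M$. The input and the boundary conditions restrict which tiles are \emph{allowed} at each cell.

A \emph{card} consists of a cell, a tile, and two vertex names called \emph{right} and \emph{up}. A \emph{quote} consists of a card, a counter, and two vertex names called \emph{owner} and \emph{next}. Counters range up to the number of vertices. A label holds at most $2q$ cards and at most $q$ quotes, so it has polynomial length. We impose the following conditions at each vertex $u$.
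\begin{enumerate}
\item The vertex $u$ holds at most one card for each cell, and the tile on that card is allowed at that cell. If $u=v$, it holds a card for $(1,1)$.
\item If a quote at $u$ has counter $0$, then $u$ is its owner and holds its card. Otherwise \emph{next} is a neighbour of $u$ that holds a quote with the same card and owner and a smaller counter.
\item Suppose $u$ holds a card $\kappa$ for $(i,j)$. If $i<s$, then $u$ holds a quote of a card for $(i+1,j)$, whose owner is the \emph{right} of $\kappa$ and whose tile matches horizontally. If $j<T$, the same holds for $(i,j+1)$, \emph{up} and vertical matching. If both apply, then the \emph{up} of the first quoted card equals the \emph{right} of the second.
\end{enumerate}
The requirement on the label of \emph{next} is an edge test, and the rest are vertex tests. Let $\psi$ be given by Lemma~\ref{lem:tests}.

(a) Take a labelling that passes. By induction on counters, every quoted card is held by its owner. Call a card together with a vertex that holds it a \emph{placed card}. By conditions 1 and 3, a placed card for $(i,j)$ with $i<s$ determines a unique placed card for $(i+1,j)$, at the vertex \emph{right}. Call this map $R$, and define $U$ in the same way from \emph{up}.

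For a placed card $\kappa$ with $i<s$ and $j<T$, the cards $UR\kappa$ and $RU\kappa$ are for the same cell and, by condition 3, at the same vertex. By condition 1 they are equal. Let $\kappa_0$ be the card for $(1,1)$ at $v$, and give the cell $(i,j)$ the tile of $R^{i-1}U^{j-1}\kappa_0$. Since $R$ and $U$ commute, all neighbouring tiles match. So $M$ accepts $x$.

(b) Take a tiling and an embedding. Put the card of each cell at its image, with \emph{right} and \emph{up} naming the images of its neighbours. For each grid edge, put a quote of the card of its right or upper end on every vertex of its path, counting down towards the owner. Each vertex receives at most $q$ quotes. It receives at most $2q$ cards, because every cell is an end of some grid edge. All conditions hold.
\end{proof}

It remains to turn large excess into large treewidth. Recall $\chi_k$ from Example~\ref{ex:fork}.

\begin{lemma}[Excess]\label{lem:excess}
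Let $1\le k\le e(\phi)/2$. Given $\phi$ and a problem $\psi\preceq\chi_k$, with the maps that witness this, one can compute in polynomial time a problem $\psi'\preceq\phi$ that is equisatisfiable with $\psi$.
\end{lemma}

\begin{proof}
Take a link $AB$ of excess at least $2k$, in a clause $C$. Form a graph on the variables of $C$ outside $Z_{AB}$, joining two variables if they occur in a common atom. We claim that it has $2k$ disjoint paths from variables of $A$ to variables of $B$.

If not, Menger's theorem gives a set $Y$ of fewer than $2k$ variables that meets all such paths. Let $Q$ be the set of variables reachable from those of $A$ after $Y$ is deleted. Let $U$ consist of $A$ and all atoms that contain a variable of $Q$. Then $B\notin U$. Each variable of $U$ outside $Z_{AB}\cup Y$ lies in $Q$, and so occurs only in $U$. Hence $\partial U\subseteq Z_{AB}\cup Y$, contradicting the choice of $AB$.

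Find the paths by a flow computation. Shorten them so that the $i$-th path meets $\var(A)$ only in its first variable $u_i$, and $\var(B)$ only in its last variable $u'_i$. Let $D$ be a domain for both $\phi$ and $\psi$, and replace all variables of $C$ off the paths by one constant of $D$. The variables of $A$ are now exactly $\vec u=u_1,\dots,u_{2k}$, and those of $B$ are exactly $\vec u'$. For a fresh predicate $P$, write $P[\vec u]$ or $P[\vec u']$ for $P$ applied to the argument tuple of $A$ or of $B$.

For each edge $f$ of a path, pick an atom that contains both its ends, and let $E_f$ be an atom with the same arguments and a fresh predicate. For each $c\in D$, add the unit clause obtained from $E_f$ by setting both ends of $f$ to $c$. For $I\subseteq\{1,\dots,2k\}$, let $N_I$ be the disjunction of the literals $\neg E_f$ over the edges of the paths with index in $I$. With $P'$ fresh, consider
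\begin{equation}\label{eq:dep}
\big(\neg P[\vec u]\vee P'[\vec u']\vee N_I\big)\wedge\big(P[\vec u]\vee\neg P'[\vec u']\vee N_I\big).
\end{equation}
Two values of $\vec u$ that agree on $I$ extend to assignments that are constant along the paths in $I$ and give $\vec u'$ the same value. Both falsify $N_I$. So \eqref{eq:dep} forces $P[\vec u]$ to depend only on the coordinates in $I$. Conversely, any such $P$ satisfies \eqref{eq:dep} if we let $P'$ be the same function and let each $E_f$ express equality of the ends of $f$.

Identify $\vec x,\vec y$ with the two halves of $\vec u$, and represent each predicate of $\psi$ by its own $P[\vec u]$. If the predicate is modelled on $p_1$ or $p_2$, use \eqref{eq:dep} to make it depend only on the first or second half. In a clause of $\psi$ that arises by the substitution $\sigma$, replace each atom by the corresponding $P[\vec u]\sigma$. The resulting problem is modelled on $\phi$ and is equisatisfiable with $\psi$.
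\end{proof}

\subsection{The Boundaries of PSPACE and PH}

\begin{theorem}[\PSPACE]\label{thm:pspace}
Let $\F$ be a structural fragment with membership in \NP. If $\F$ has polynomial width, then $\Sat(\F)\in\PSPACE$. Under \textup{(H1)} the converse holds.
\end{theorem}

\begin{proof}
The link graph has at most $2^{|\phi|^{O(1)}}$ vertices, so the first statement follows from (G1) and Lemma~\ref{lem:game}.

Suppose that $\Sat(\F)\in\PSPACE$ and that the width is not polynomial. Then for every $k$ there are infinitely many $\phi\in\F$ of width greater than $|\phi|^k$. Let $L\in\NP$ be accepted by a one-tape machine $M$ in fewer than $T=n^j$ steps, where $j\ge2$ and the input length $n$ is large enough. Put $s=T$ and $q=6$.

For $\phi\in\F$ with default domain $D$, and $x$ of length $n$, we define the \emph{trials} of $\phi$ on $x$. They are the problems given by Lemma~\ref{lem:sim} for $\phi$ and all choices of anchor. If $e(\phi)\ge2$, we also include those given by Lemma~\ref{lem:sim} for $\chi_{\lfloor e(\phi)/2\rfloor}$ over $D$, followed by Lemma~\ref{lem:excess}. Every trial belongs to $\F$, and a satisfiable trial implies $x\in L$.

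Let $L'$ consist of those $x$ for which some $\phi\in\F$ with $|\phi|\le|x|$ has a satisfiable trial. Then $L'\subseteq L$. Since $\log T=O(\log n)$, each trial is computed in polynomial time of a degree that does not depend on $L$. By enumerating all $\phi$ and all anchors, we get $L'\in\SPACE(n^c)$, where $c$ depends only on $\F$.

For infinitely many $n$ there is a $\phi\in\F$ of length $n$ and width at least $nT^{2\gamma}$. For such a $\phi$, either some component of $G(\phi)$ has treewidth at least $T^\gamma$, or $d^{e(\phi)}\ge nT^{2\gamma}$. In the second case $d^{\lfloor e(\phi)/2\rfloor}\ge T^\gamma$, because $d\le n$, and Example~\ref{ex:fork} applies. In both cases Lemmas~\ref{lem:embed}(a) and~\ref{lem:sim}(b) give a satisfiable trial for every $x\in L$ of length $n$. Thus $\NP\subseteq\text{io-}\SPACE(n^c)$, contradicting (H1).
\end{proof}

\begin{theorem}[\PH]\label{thm:ph}
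Let $\F$ be a structural fragment with membership in \NP. If $\F$ has polynomial spread, then $\Sat(\F)\in\PH$. Under \textup{(H2)} the converse holds.
\end{theorem}

\begin{proof}
Suppose that the spread is at most $t=n^k$, where $n=|\phi|$. Put $q=\lceil\sqrt n\rceil$ and $r=2k+1$. Then $q^r>t$, and $2qr\le n$ for all but finitely many problems. By Lemma~\ref{lem:trees}, $G(\phi)$ is $(r,qt)$-separable. Paths are trees of maximum degree at most $2$, so they have at most $t$ vertices. Lemma~\ref{lem:game} gives $\Sat(\F)\in\Pi^{\class p}_{2r+1}$.

For the converse, suppose that $\Sat(\F)\in\PH$ and that the spread is not polynomial. Let $L$ be accepted by a nondeterministic one-tape machine on $s=O(n)$ cells in fewer than $T=n^j$ steps, where $n<s\le T$ for large $n$. Define the trials and $L'\subseteq L$ as in Theorem~\ref{thm:pspace}, now with $q=(2n+1)s$. To accept $L'$, guess $\phi$, a certificate that $\phi\in\F$, and a trial, and then run the algorithm for $\Sat(\F)$. This shows $L'\in\Sigma_c\TIME(n^c)$, where $c$ depends only on $\F$.

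For infinitely many $n$ there is a $\phi\in\F$ of length $n$ and spread at least $nT^{2\gamma}$. If $d^{e(\phi)}$ is this large, we argue as before. Otherwise $\tau(\phi)\ge T$, and Lemma~\ref{lem:embed}(b) supplies an embedding of congestion $q$. So $L'$ and $L$ agree at these lengths, contradicting (H2).
\end{proof}

\section{QEALM as a Normal Form}\label{sec:nf}

Width is defined on an exponentially large graph. For fragments described by how variables are shared between positions, it can be read from the clauses.

\begin{definition}[Pattern]
A \emph{pattern} is a problem without constants in which no atom repeats a variable, and any two atoms of a clause list their shared variables in the same order.
\end{definition}

The problems modelled on a pattern may contain any number of constants. For example, the translation of DQBF into EPR~\cite{SLB}, simplified as in~\cite{CJOS}, gives problems modelled on patterns when all dependency sets are listed in a common order. Patterns also allow a variable to move from one position to another.

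The \emph{nodes} of a pattern are its predicates and its links. The \emph{positions} of a link are its shared variables in their common order, and its \emph{arity} is their number. Each link has two \emph{arcs}, one for each of its atoms. An arc is the increasing map that sends the positions of the link to the positions of the predicate at which these variables occur. A vertex of $G_D(\phi)$ is now a node with a tuple over $D$ of the same arity, and edges are given by restricting tuples along arcs.

\begin{definition}[Drift]
Fix $m\ge0$ and keep only the nodes of arity at least $m$, with the arcs between them. A position of a predicate is \emph{dropped} if it is outside the image of some remaining arc into that predicate. A position of a node is \emph{$m$-loose} if a dropped position can be reached from it by following remaining arcs, forwards or backwards. Otherwise it is \emph{$m$-stable}.

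The \emph{drift} of a node of arity $m$ is its number of $m$-loose positions. The drift $\delta(\phi)$ is the largest drift of a node.
\end{definition}

Drift is computable in polynomial time by graph search. Two facts follow directly from the definition.
\begin{enumerate}[label=(D\arabic*)]
\item An $m$-stable position of a node is $m'$-stable for every $m'$ from $m$ up to the arity of the node.
\item An arc of a link of arity at least $m$ restricts to an increasing bijection between the $m$-stable positions at its two ends. So the subtuple at the $m$-stable positions is constant along every walk through vertices of arity at least $m$.
\end{enumerate}

\begin{example}
The transitivity clause $\neg p(\vec x,y,z)\vee\neg p(\vec x,z,u)\vee p(\vec x,y,u)$ has drift $1$ and excess $1$, whatever the length of $\vec x$. In each link only the last position is loose. The shift clause $\neg p(x_1,\dots,x_n)\vee p(x_2,\dots,x_{n+1})$ has drift $n-1$, because every position can be shifted until it is dropped.
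\end{example}

\begin{lemma}[Drift is the Treewidth Exponent]\label{lem:drift}
For a fixed pattern $\phi$ we have $\tw(G_D(\phi))+1=\Theta(d^{\delta(\phi)})$. If $u$ is a node of largest drift and $c\in D$, then the lower bound holds for the component of the vertex $(u;c,\dots,c)$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(\phi)$. For the upper bound, delete the vertices in order of increasing arity. When only arities at least $m$ remain, (D2) shows that a component has at most $d^\delta$ vertices for each node of arity $m$. So the graph is $(|\phi|+1,|\phi|^2d^\delta)$-separable.

For the lower bound assume $\delta\ge1$, and let $m$ be the arity of $u$. Form the link graph over an infinite set $\Omega$ of symbols. Let $H$ be the subgraph induced by the vertices of arity at least $m$ with no repeated symbol.

Take a vertex $v$ of $H$ at the node $u$, and let $a$ be its symbol at an $m$-loose position. Follow the arcs that lead from this position to a dropped one, filling new positions with fresh symbols, and then take the arc that drops it. This is a walk in $H$ from $v$ to a vertex $v'$ that does not contain $a$. Let $a'$ be a symbol not used so far. Exchanging $a$ and $a'$ is an automorphism of $H$ that fixes $v'$. Hence $v$ is connected to the vertex obtained from it by replacing $a$ with $a'$.

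Doing this for each loose position in turn gives a walk in $H$ whose two ends are at $u$ and have disjoint sets of symbols at their loose positions. Let $\ell$ be its number of vertices, which does not depend on $D$. By (D2), all its vertices carry the same $m-\delta$ symbols at their $m$-stable positions. Each carries at least $\delta$ further symbols.

Send the stable symbols to $c$, and all other symbols independently and uniformly into $D$. This gives a random walk in $G_D(\phi)$. Its ends are independent uniform elements of the set $W$ of vertices at $u$ that have $c$ in all $m$-stable positions. In particular, $W$ lies in the component $K$ of $(u;c,\dots,c)$. The walk visits any given vertex with probability at most $\ell d^{-\delta}$.

By (G1) there is a set $S$ of at most $\tw(K)+1$ vertices such that each component of $K-S$ contains at most half of $W$. The two ends lie in a common component of $K-S$ with probability at most $1/2$, and otherwise the walk meets $S$. Therefore $(\tw(K)+1)\,\ell d^{-\delta}\ge1/2$.
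\end{proof}

Drift also bounds the distance of a pattern from QEALM.

\begin{lemma}[Rearrangement]\label{lem:order}
The positions of the predicates of a pattern $\phi$ can be permuted so that the two atoms of each link begin with a common list of variables and share at most $\delta(\phi)$ variables outside this list.
\end{lemma}

\begin{proof}
The \emph{rank} of a position of $p$ is the least $m$, at most the arity of $p$, for which it is $m$-stable. It is $\infty$ if there is none. Sort the positions by rank, breaking ties by their original order.

Let $AB$ be a link of arity $m$, and let $m'\le m$. By (D2), the variables at $m'$-stable positions are the same in $A$, in the link and in $B$. By (D1), the positions of rank at most $m$ therefore carry the same variables in $A$ and $B$, with the same ranks. Their original order is also the same, so after sorting they form a common initial list. The other shared variables are the $m$-loose positions of the link, of which there are at most $\delta(\phi)$.
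\end{proof}

A long clause has many links, so we cannot afford to ground the remaining shared variables of all of them at once. We first split the clause along its Gomory--Hu tree.

\begin{definition}[Splitting]
For an atom $A$ of a clause $C$, let $\vec t_A$ be its argument tuple, let $\vec y_A$ list the variables of $C$ that are not in $A$, and let $L_A$ be the disjunction of the literals of $C$ with atom $A$. The problem $\Split(\psi)$ replaces each clause $C$ of $\psi$ by the following clauses, with fresh predicates for each $C$:
\begin{align}
&\neg h_{A,B,\beta}(\vec t_A)\vee\neg h_{B,A,\beta}(\vec t_B),\label{eq:s1}\\
&\big(\neg g_{A,B}(\vec t_A,\vec y_A)\vee h_{A,B,\beta}(\vec t_A)\big)\beta,\label{eq:s2}\\
&L_A\vee\textstyle\bigvee_B g_{A,B}(\vec t_A,\vec y_A).\label{eq:s3}
\end{align}
Here $A$ ranges over the atoms of $C$, $B$ over the tree neighbours of $A$, and $\beta$ over the assignments $Y_{AB}\to D$.
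\end{definition}

\begin{lemma}\label{lem:split}
The problem $\Split(\psi)$ is equisatisfiable with $\psi$, and is computable in time polynomial in $|\psi|+d^{e(\psi)}$.
\end{lemma}

\begin{proof}
The time bound holds because $|Y_{AB}|\le e(\psi)$. Given a model of $\psi$, take an orientation from Lemma~\ref{lem:local}. Make $g_{A,B}(\vec t_A,\vec y_A)\theta$ true exactly when $AB$ points to $B$ under $\theta$. Make $h_{A,B,\beta}(\vec t_A)\theta$ true exactly when $o_{AB}(\theta|_{Z_{AB}}\cup\beta)=B$. Then \eqref{eq:s1} and \eqref{eq:s2} hold, and \eqref{eq:s3} is $(*)$.

Conversely, suppose that a model of $\Split(\psi)$ falsifies $C\theta$. By \eqref{eq:s3}, each atom $A$ can select a neighbour $B$ with $g_{A,B}$ true under $\theta$. A tree has more vertices than edges, so some edge $AB$ is selected from both ends. With $\beta=\theta|_{Y_{AB}}$, the clauses \eqref{eq:s2} then contradict \eqref{eq:s1}.
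\end{proof}

\begin{theorem}[Normal Form]\label{thm:nf}
Let $\F$ be generated by a class $\Pat$ of patterns, with membership in $\F$ in \NP. Consider the following statements.
\begin{enumerate}[nosep]
\item Drift and excess are bounded on $\Pat$.
\item There is a $k$ such that each $\psi\in\F$ has excess at most $k$, and $\Split(\psi)$ becomes QEALM re-arrangeable by grounding at most $k$ variables in each clause.
\item $\Sat(\F)\in\PSPACE$.
\end{enumerate}
Then 1 implies 2, and 2 implies 3. All three are equivalent unless $\NP\subseteq\SPACE(n^c)$ for some $c$.
\end{theorem}

\begin{proof}
\textbf{1 implies 2.} Let $\psi\preceq\phi\in\Pat$. In each clause of $\psi$, choose for every atom $A$ an atom $A^*$ of the corresponding clause of $\phi$ with $\rho(A)=A^*\sigma$. Consider a link $AB$ of $\psi$. If $A^*=B^*$, the two atoms have the same arguments and the excess is $0$. Otherwise, the preimage of an optimal set $U$ for $A^*B^*$ shows that the excess of $AB$ is at most that of $A^*B^*$. So $e(\psi)\le e(\phi)$.

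Give each predicate of $\psi$ the order that Lemma~\ref{lem:order} gives to its image under $\rho$. In the fresh predicates, order $\vec t_A$ as in $A$ and keep $\vec y_A$ at the end. In \eqref{eq:s2} and \eqref{eq:s3}, of any two argument tuples one is now a prefix of the other, so these clauses are QEALM. In \eqref{eq:s1}, the two tuples are identical, or are the tuples of the link $A^*B^*$ under $\sigma$. They thus share at most $\delta(\phi)$ variables outside a common prefix. Grounding these variables makes the clause QEALM.

\noindent\textbf{2 implies 3.} Compute $\Split(\psi)$, and enumerate the choices of variables to ground and of permutations. Each choice gives an equisatisfiable problem of polynomial size. One of them is QEALM, and we decide it in polynomial space.

\noindent\textbf{3 implies 1.} Suppose that 3 holds and 1 fails. Let $L\in\NP$ be accepted by a one-tape machine in fewer than $T=n^j$ steps, with $j\geq2$. Fix $\phi\in\Pat$ with $\delta(\phi)>j\gamma$ or $e(\phi)\ge2j\gamma$. On inputs of length $n$, use a domain $D$ of $n$ constants.

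In the first case, Lemma~\ref{lem:drift} gives an explicit vertex of $G_D(\phi)$ whose component has treewidth at least $T^\gamma$ for all large $n$. In the second case, every vertex of $G_D(\chi_{j\gamma})$ has this property. Lemmas~\ref{lem:embed}(a) and~\ref{lem:sim}, followed in the second case by Lemma~\ref{lem:excess}, reduce $L$ to $\Sat(\F)$. Since $\phi$ is fixed, the degree of the running time does not depend on $L$. Hence $\NP\subseteq\SPACE(n^c)$ for some $c$.
\end{proof}

In QBF, a quantifier block may hold any number of variables. The analogous freedom for patterns removes the need for a hypothesis. Let $\phi^{(n)}$ be the pattern obtained from $\phi$ by replacing each variable by its own tuple of $n$ variables, so that all arities are multiplied by $n$. A class is \emph{closed under tupling} if with $\phi$ it contains every $\phi^{(n)}$.

\begin{theorem}[Maximality of QEALM]\label{thm:tupling}
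A pattern is QEALM re-arrangeable if and only if its drift is $0$, and this is decidable in polynomial time.

Let $\F$ be generated by a class of patterns closed under tupling, with membership in $\F$ in \NP. Then either every problem in $\F$ is QEALM re-arrangeable, or $\Sat(\F)$ is \NEXPTIME-complete, already with two constants.
\end{theorem}

\begin{proof}
Drift $0$ implies re-arrangeability by Lemma~\ref{lem:order}. Conversely, rearranging arguments preserves the link graph up to isomorphism. So by Example~\ref{ex:qealm}, the treewidth of $G_D(\phi)$ for a re-arrangeable pattern is bounded independently of $D$. By Lemma~\ref{lem:drift} its drift is $0$.

If all generating patterns have drift $0$, then all problems modelled on them are re-arrangeable. Otherwise fix a generating pattern $\phi$ of positive drift, and let $D=\{0,1\}$. The graph $G_D(\phi^{(m)})$ is isomorphic to the link graph of $\phi$ over a domain of size $2^m$. By Lemma~\ref{lem:drift}, the component of the all-zero vertex at a fixed node has treewidth $\Omega(2^m)$.

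Let $L$ be accepted by a nondeterministic one-tape machine in fewer than $T=2^{n^j}$ steps. For $m=\gamma n^j+O(1)$ the component has treewidth at least $T^\gamma$. Lemmas~\ref{lem:embed}(a) and~\ref{lem:sim}, with $s=T$ and $q=6$, reduce $L$ to $\Sat(\F)$ in polynomial time. Membership in \NEXPTIME\ is inherited from EPR.
\end{proof}

\section{Conclusion}

Under (H1) and (H2), one game accounts for every structural fragment of equality-free EPR with membership in \NP\ that lies in \PSPACE\ or in \PH. The existential player fixes the information on a small separator, and the universal player chooses a side. For fragments generated by patterns, polynomial space moreover comes with a translation into QEALM. A QEALM solver would therefore serve all these fragments, with drift and excess bounding the exponent of the translation.

Some questions remain. Theorem~\ref{thm:ph} does not locate a fragment at an exact level of the hierarchy. Our syntactic criterion covers only patterns, and it would be useful to extend it to clauses that permute their arguments. Finally, Lemma~\ref{lem:sim} needs non-Horn clauses to guess the grid, so a structural classification of Horn EPR would require a different argument.

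\end{document}
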